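# Identifiable Nonlinear ICA with a Universal Group of Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) seeks to recover independent sources from their mixtures. Under linear mixing, this is possible exactly when at most one source is Gaussian. Known nonlinear extensions need side information, special source distributions, or mixing classes too rigid to approximate general maps. We show that all three restrictions can be removed at once. We consider the group of bijections that, together with their inverses, are built from polynomials and exponentials. It contains all affine coupling flows with conditioners of this kind, at any depth and width, and it is dense among diffeomorphisms. We prove that a map in this group is affine if it sends independent variables with densities to independent variables. The densities are arbitrary and unknown. Consequently, ICA over this group is identifiable exactly when at most one source is Gaussian. For polynomial maps with polynomial inverses, the result holds for all sources with infinite support. We also obtain identifiability of location-scale causal models from observational data.

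## 1 Introduction

A normalizing flow represents data as an invertible function of independent latent variables. These variables can be read as the sources of the data only if the model is *identifiable*: all models that fit the data must agree on them, up to trivial ambiguities. For linear mixing the answer is classical. The sources are determined up to permutation, scaling and shift if and only if at most one is Gaussian (Comon, 1994).

For unrestricted nonlinear mixing, identifiability fails (Hyvärinen & Pajunen, 1999). For example, one can make each source Gaussian by a componentwise map and then rotate. Without side information, there have been two responses. The first imposes rigid structure on the mixing, such as conformality (Buchholz et al., 2022), and gives up universal approximation. The second keeps a universal class but restricts the sources. Kivva et al. (2022) pair piecewise affine maps with analytic mixture priors, chiefly Gaussian mixtures. Manring & Huang (2026) pair analytic maps with a known source density that has kinks.

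Buchholz et al. (2022) describe the goal as finding identifiable classes that are as large as possible. Among the classes they examine, Gaussianity is the only obstruction just for linear and conformal maps. This leaves a basic question: *can a universal class of mixing functions be identifiable under the condition of linear ICA alone?*

We answer yes, with a class that is also closed under composition and inversion. Our contributions are 1) a nonlinear Darmois–Skitovich theorem for exponential polynomial flows, with no smoothness, support or moment assumptions on the source densities, 2) a version for polynomial flows that also covers discrete and singular sources, and 3) the resulting identifiability theorems for ICA and for location-scale causal models.

## 2 Related Work

Auxiliary variables make general mixing functions identifiable (Hyvärinen et al., 2019; Khemakhem et al., 2020). We observe a single distribution.

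**Restricted mixing functions.** Besides conformal maps, the classes studied include post-nonlinear mixtures (Taleb & Jutten, 1999), orthogonal Jacobians (Gresele et al., 2021) and sparse Jacobians (Zheng et al., 2022). For polynomial mixing, Ehsandoust et al. (2017) show that nonlinearity destroys Gaussianity. Ahuja et al. (2023) obtain affine identification when the coefficient matrix of the decoder has full column rank, which requires at least as many observed coordinates as monomials. We allow square mixing of any degree.

**Restricted sources.** The closest results are those of Kivva et al. (2022) and Manring & Huang (2026). Their classes contain maps that ours does not, but they restrict the sources of both the true and the competing model. Manring & Huang note that their conclusion fails for analytic densities and for gamma and beta laws. Our theorem covers these, as well as Gaussian mixtures and kinked densities, against competitors with arbitrary source densities.

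**Independence-preserving maps.** A classical literature fixes a map and characterizes the laws whose independence it preserves (Darmois, 1953; Skitovich, 1953; Lukacs, 1955). Gyotoku (2026) treats the planar case through Abelian functional equations. Our Lemmas A.4 and A.5 adapt regularity and finiteness arguments for such equations (Pirio, 2006). Matching of singular hyperplanes also appears in Manring & Huang (2026). We further use the normal form for exponential polynomials (van den Dries, 1984), the rescaling of exponentials familiar from differential Galois theory, and a tail-squaring inequality in the spirit of Fernique (1970).

## 3 Identifiable Sources with Exponential Polynomial Flows

Section 3.1 defines the model, Section 3.2 states the main results, and Section 3.3 examines their assumptions. Full proofs are in the appendix.

### 3.1 Exponential Polynomial Flows

Let $E$ be the smallest ring of functions on $\mathbb R^d$ that contains the real polynomials and is closed under $f\mapsto e^f$. Let $\mathcal G_d$ be the group of bijections $F$ of $\mathbb R^d$ such that all components of $F$ and $F^{-1}$ lie in $E$. Let $\mathcal P_d$ be the subgroup for which $F$ and $F^{-1}$ are polynomial.

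The group $\mathcal G_d$ contains the invertible affine maps and every coupling layer
$$(x',x'')\mapsto\big(x',\ x''\odot e^{r(x')}+m(x')\big)$$
whose conditioners $r,m$ have components in $E$. These may be polynomials, Gaussian radial basis networks, or deep networks with the Gompertz sigmoid $\exp(-e^{-t})$ or the activation $t\exp(-e^{-t})$ of Das et al. (2025). With such conditioners, $\mathcal G_d$ contains RealNVP (Dinh et al., 2017), Glow (Kingma & Dhariwal, 2018) and affine autoregressive flows.

**Proposition 3.1.** *For $d\ge2$, every smooth diffeomorphism of $\mathbb R^d$ is a locally uniform limit of elements of $\mathcal G_d$.*

This is the real form of an argument of Andersén & Lempert (1992). See also Teshima et al. (2020). Appendix A.6 gives the short proof.

Our generative model is
$$v=f(s),\qquad s_1,\dots,s_d\text{ independent}.\tag{1}$$
Here $f:\mathbb R^d\to\mathbb R^n$ has a left inverse $g$, and both maps have exponential polynomial components. This includes every $f\in\mathcal G_d$, and zero padding followed by any element of $\mathcal G_n$.

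### 3.2 Complete Identifiability Result

**Theorem 3.2.** *Suppose that $X$ and $Y=F(X)$ both have independent components, and that one of the following holds:*

*(i) $F\in\mathcal G_d$ and $X$ has a Lebesgue density;*

*(ii) $F\in\mathcal P_d$ and every $X_i$ has infinite support.*

*Then $F$ is affine.*

**Proof sketch.** Induction reduces both cases to maps without block-triangular structure. In case (ii), one large input then forces two large outputs, and conversely. The resulting tail inequalities exclude nonlinear terms. Bounded sources are handled through the geometry of their supports.

In case (i), we first show that the densities are piecewise analytic. If $F$ contains an exponential that is algebraically unrelated to the scores of $Y$, we can rescale it to obtain a family of flows. Either a source keeps its law while escaping to infinity along this family, or its density is a pure power on a line or half-line. Both are impossible. Every exponent must therefore be a sum of univariate functions of the inputs, and also of the outputs. Comparing these two descriptions forces $F$ to be polynomial, and case (ii) applies. Details are in Appendices A.2–A.4.

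**Theorem 3.3.** *Let $(f,s)$ and $(\hat f,\hat s)$ be two models (1) with the same law of $v$. Assume that:*

*(i) $s$ and $\hat s$ have densities, or else $f,g,\hat f,\hat g$ are polynomial and all sources have infinite support;*

*(ii) at most one component of $s$ is Gaussian.*

*Then the latent dimensions agree, and the recovered sources satisfy $\hat g(v)=\mathbf Ps+\mathbf c$, where $\mathbf P$ is a scaled permutation matrix and $\mathbf c$ is constant. Moreover, $f(\xi)=\hat f(\mathbf P\xi+\mathbf c)$ for all $\xi$.*

**Proof sketch.** Theorem 3.2 makes $\hat g\circ f$ affine, and linear ICA does the rest. See Appendix A.5.

**Insights.** 1) The competing model may have any depth and width, so overparameterization creates no spurious exact solutions. 2) No assumption is generic. The conclusion holds for every mixing function in the class and every admissible source law.

### 3.3 Necessity of the Assumptions

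*Gaussianity.* Two Gaussian sources can be standardized and rotated. Condition (ii) of Theorem 3.3 is thus necessary as well as sufficient.

*The inverse.* Let $f(s)=(s_i+s_i^3)_i$, and choose $s$ so that $f(s)$ is standard normal. No $s_i$ is Gaussian, yet every rotation of $f$ fits the same data. The condition on the inverse cannot be dropped, even for polynomial diffeomorphisms.

*The activation.* Let $X_1,X_2$ be logarithms of independent standard exponential variables. Then $Y_1=X_1-X_2$ and $Y_2=X_2+\log(1+e^{Y_1})$ are independent (Lukacs, 1955; see also Zhang & Hyvärinen, 2009). Both theorems therefore fail if a single softplus unit is allowed.

*Infinite support.* If $X_1$ has finite support, adding to $x_2$ a nonlinear polynomial in $x_1$ that vanishes on this support preserves the law of $X$.

## 4 Identifying Location-Scale Causal Models

Consider an acyclic model with independent noises,
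$$z_i=m_i(\mathrm{pa}_i)+e^{r_i(\mathrm{pa}_i)}\,n_i,\qquad m_i,r_i\in E,\tag{2}$$
where $\mathrm{pa}_i$ consists of the variables on which $m_i$ or $r_i$ depends. Existing general results allow other mechanisms, but assume smooth densities and exclude exceptional cases through differential conditions (Peters et al., 2014; Immer et al., 2023). For (2), the condition familiar from linear models (Shimizu et al., 2006) suffices.

**Corollary 4.1.** *Suppose that two models (2) have noise densities and generate the same law, and that the first has at most one Gaussian noise. Then their graphs coincide, and their noises agree up to scale and shift. If in both models $r_i=0$ and $m_i$ is polynomial for all $i$, infinite supports suffice in place of densities.*

**Proof sketch.** Theorem 3.3 identifies the noises up to permutation, and acyclicity removes the permutation. See Appendix A.5.

## 5 Conclusion

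The identifiability theorem of linear ICA extends, for all sources with densities, to a group of flows that is dense among diffeomorphisms. Our results concern exact equality of distributions. Since a universal class can approximate spurious solutions, finite-sample guarantees will require complexity bounds. Such guarantees, and efficient algorithms, remain open.

## References

- Ahuja, Mahajan, Wang, Bengio. Interventional causal representation learning. ICML, 2023.
- Andersén, Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 1992.
- Billingsley. Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete*, 1966.
- Buchholz, Besserve, Schölkopf. Function classes for identifiable nonlinear independent component analysis. NeurIPS, 2022.
- Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
- Darmois. Analyse générale des liaisons stochastiques. *Rev. Inst. Int. Stat.*, 1953.
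- Das et al. Gompertz linear units. 2025.
- Dinh, Sohl-Dickstein, Bengio. Density estimation using Real NVP. ICLR, 2017.
- Ehsandoust et al. Blind compensation of polynomial mixtures of Gaussian signals with application in nonlinear blind source separation. ICASSP, 2017.
- Fernique. Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris*, 1970.
- Gresele et al. Independent mechanism analysis, a new concept? NeurIPS, 2021.
- Gyotoku. The independence-preserving property and planar web geometry. arXiv:2607.20646, 2026.
- Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1990.
- Hyvärinen, Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- Hyvärinen, Sasaki, Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.
- Immer et al. On the identifiability and estimation of causal location-scale noise models. ICML, 2023.
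- Khemakhem, Kingma, Monti, Hyvärinen. Variational autoencoders and nonlinear ICA. AISTATS, 2020.
- Kingma, Dhariwal. Glow: generative flow with invertible 1×1 convolutions. NeurIPS, 2018.
- Kivva, Rajendran, Ravikumar, Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.
- Liu et al. Identifiable latent polynomial causal models through the lens of change. ICLR, 2024.
- Lukacs. A characterization of the gamma distribution. *Ann. Math. Statist.*, 1955.
- Manring, Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
- Peters, Mooij, Janzing, Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- Pirio. Abelian functional equations, planar web geometry and polylogarithms. *Selecta Math.*, 2006.
- Shimizu, Hoyer, Hyvärinen, Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
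- Skitovich. On a property of the normal distribution. *Dokl. Akad. Nauk SSSR*, 1953.
- Taleb, Jutten. Source separation in post-nonlinear mixtures. *IEEE Trans. Signal Process.*, 1999.
- Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.
- van den Dries. Exponential rings, exponential polynomials and exponential functions. *Pacific J. Math.*, 1984.
- Yang, Yi. *Uniqueness Theory of Meromorphic Functions*. Kluwer, 2003.
- Zhang, Hyvärinen. On the identifiability of the post-nonlinear causal model. UAI, 2009.
- Zheng, Ng, Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. NeurIPS, 2022.

## A Appendix

### A.1 Classical Results

**(B)** *Borel's theorem.* If $g_1,\dots,g_m$ are entire on $\mathbb C^d$ with nonconstant pairwise differences, then the $e^{g_k}$ are linearly independent over the polynomials. See Yang & Yi (2003, Theorem 1.51) for $d=1$. The general case follows by restriction to a generic line.

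**(C)** If a probability law on $\mathbb R^m$ is not concentrated on a hyperplane, the affine bijections preserving it form a compact group (Billingsley, 1966). They are therefore orthogonal linear maps in suitable affine coordinates.

**(H)** If $\rho$ is a distribution of one variable and $u$ is an analytic submersion, the analytic wave front set of $\rho\circ u$ consists of multiples of $du$. A distribution is analytic near any point over which its analytic wave front set is empty (Hörmander, 1990, Theorems 8.5.1 and 8.4.5).

**(DS)** If two linear forms in independent nondegenerate variables are independent, every variable occurring in both is Gaussian (Darmois, 1953; Skitovich, 1953).

### A.2 Normal Forms and a Reduction

We regard $x$ and $y=F(x)$ as two coordinate systems on one space. They define the same ring $E$, and $F$ extends to a biholomorphism of $\mathbb C^d$. To *freeze* variables means to substitute constants for them. Fix a base point, and let $E^\circ$ consist of the elements of $E$ that vanish there.

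Every $f\in E$ has a unique finite expansion
$$f=\sum_{a\in E^\circ}P_a(x)e^a$$
with real polynomials $P_a$. Existence holds because these sums form a ring closed under exponentiation. Uniqueness is (B).

The $a$ with $P_a\ne0$ are the *$x$-exponents* of $f$. The zero function has *$x$-height* $-1$. For $k\ge0$, a function has $x$-height at most $k$ if all its $x$-exponents have $x$-height at most $k-1$. Every element of $E$ has finite height. We define $y$-exponents and $y$-height in the same way.

**Lemma A.1.** *(a) If $f\in E$ depends on $x_i$ alone, so do its $x$-exponents. (b) The units of $E$ are the functions $\kappa e^a$ with $\kappa\in\mathbb R\setminus\{0\}$. (c) If $f_k\in E$ and $\sum_k f_k^2=1$, every $f_k$ is constant.*

*Proof.* For (a), freeze the other variables at the base point and use uniqueness. Next, choose a total order on the torsion-free group $E^\circ$ compatible with addition. Largest exponents add under multiplication, as do smallest ones, which gives (b). In (c), the extreme terms cannot cancel, because their coefficients are sums of squares. So each $f_k$ is a polynomial, and it is bounded. ∎

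Say that $F$ *splits* if $y_J$ depends only on $x_I$ for some index sets with $0<|I|=|J|<d$. The Jacobian is then block triangular, so $x_I$ also depends only on $y_J$.

**Lemma A.2.** *In either case of Theorem 3.2, suppose that $F$ splits and that this case holds in lower dimensions. Then $F$ is affine.*

*Proof.* Write $F=(F'(x_I),F''(x_I,x_{I^c}))$. The maps $F'$ and $F''(z,\cdot)$ belong to the corresponding lower-dimensional groups. In particular, $F'$ is affine.

The vector $Y_{J^c}$ is independent of $Y_J$, and hence of $X_I$. Thus $F''(z,X_{I^c})$ has the law of $Y_{J^c}$ for almost every value $z$ of $X_I$. By continuity, this holds throughout the support of $X_I$. For these $z$, the map $F''(z,\cdot)$ is affine.

Fix one such point $z_0$. By (C), in suitable coordinates, $F''(z_0,\cdot)^{-1}\circ F''(z,\cdot)$ is an orthogonal matrix $O(z)$ for every $z$ in the support. This property is expressed by identities that are analytic in $z$ in case (i) and polynomial in case (ii). The support has positive measure in case (i) and is Zariski dense in case (ii), so the identities hold for all $z$. By Lemma A.1(c), $O(z)$ is constant. ∎

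Biholomorphisms of $\mathbb C$ are affine, which settles $d=1$. By induction, **we assume in Appendices A.3 and A.4 that $d\ge2$ and that $F$ does not split.** In particular, none of the $2d$ coordinates is a function of a single other one.

### A.3 The Proof of Theorem 3.2(ii)

The support is a product set in both coordinate systems, and it is Zariski dense. Hence the support $Z_u$ of each coordinate $u$ is infinite.

**Step I: The dependency graph.** Draw an edge $x_i\to y_j$ if $y_j$ depends on $x_i$, and an edge $y_j\to x_i$ if $x_i$ depends on $y_j$.

This graph is strongly connected. Otherwise some nonempty proper vertex set $x_I\cup y_J$ contains all predecessors of its members. Invertibility of the Jacobian gives $|J|\le|I|\le|J|$, so $F$ splits.

Every vertex also has at least two successors. If $x_i$ had only one, the other $d-1$ outputs would depend only on the other $d-1$ inputs, and $F$ would split. The same applies to $y_j$.

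**Step II: Some coordinate is unbounded.** Suppose that every $Z_u$ is compact. We show that some $y_j$ equals a constant $b$ on a hyperplane $x_i=c$. Then $x_i-c$ divides $y_j-b$, which is irreducible in $\mathbb R[x]=\mathbb R[y]$. The two are therefore proportional, and $F$ splits, a contradiction.

First suppose that some $Z_{x_i}$ has an isolated point $c$. Choose a support point $z$ with $x_i=c$ whose other $x$-coordinates are accumulation points of their supports. Near $z$, the support is a Zariski dense subset of the hyperplane $x_i=c$. In particular, it is not Zariski dense in $\mathbb R^d$, so some $b=y_j(z)$ is isolated in $Z_{y_j}$. Then $y_j=b$ on the support near $z$, and hence on the hyperplane.

Otherwise every $Z_{x_i}$ is perfect. Put $c=\max Z_{x_1}$ and $Z=\{c\}\times\prod_{i>1}Z_{x_i}$. At each point of $Z$, the function $x_1$ attains its maximum over $\prod_jZ_{y_j}$, and its $y$-gradient is nonzero. So at that point some $y_j$ takes a value that is not a two-sided accumulation point of $Z_{y_j}$. There are only countably many such values. By Baire's theorem, one equation $y_j=b$ holds on a nonempty relatively open subset of $Z$. That subset is Zariski dense in the hyperplane.

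**Step III: Tails.** Let $T_u(R)=\Pr(|u|>R)$ and $T=\max_uT_u$. By Step II, $T$ is everywhere positive. It tends to zero. All inequalities below are for large $R$.

Let $v,v'$ be distinct successors of $u$. View them as polynomials in $u$, with the other coordinates of the same system as parameters. Choose a support point of the parameters at which both leading coefficients are nonzero. A small neighborhood of this point has positive probability, and on it $|u|>R$ implies $|v|,|v'|>cR$. By independence in both systems, there are $c,\delta\in(0,1)$ such that
$$\delta\,T_u(R)\le T_v(cR)\,T_{v'}(cR).\tag{3}$$
In particular, $T_u(R)\le T_v(cR)$ along every edge. Strong connectivity and two applications of (3) give, respectively,
$$T(CR)\le T_u(R)\ \text{ for all }u,\qquad T(R)\le\delta^{-3}\,T(c^2R)^4,\tag{4}$$
for some constant $C$.

Suppose that some $y_j$ is not affine in $x$. Either it has degree at least two in some $x_i$, in which case we put $k=i$, or it is multi-affine and has a monomial divisible by $x_ix_k$ with $i\neq k$. Restricting the remaining variables as before gives constants $c',\delta'>0$ with
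$$\delta'\,T_{x_i}(R)\,T_{x_k}(R)\le T_{y_j}(c'R^2).$$
Together with (4), this yields
$$\delta'\,T(CR)^2\le T(c'R^2)\le T(CR/c^2)\le\delta^{-3}\,T(CR)^4.$$
This is impossible, since $T$ is positive and tends to zero. ∎

### A.4 The Proof of Theorem 3.2(i)

We need five lemmas. For a $\mathbb Q$-subspace $V\subset E^\circ$, let $\mathbb R[y;V]$ be the ring of functions whose $y$-exponents lie in $V$. Define $\mathbb R[x;V]$ likewise. Let $V^-$ be the $\mathbb Q$-span of the $y$-exponents of the elements of $V$. Call $V$ *closed* if $V^-\subset V$. In that case $V^-$ is closed too, and induction on height shows that $\mathbb R[y;V]$ is stable under every $\partial_{y_j}$.

Let $\Lambda$ be the $\mathbb Q$-span of the $y$-exponents of $x_1,\dots,x_d$, of their $y$-exponents, and so on. It is closed and finite-dimensional. Put $A=\mathbb R[y;\Lambda]$, and let $K$ be its fraction field.

**Lemma A.3.** *We have $A=\mathbb R[x;\Lambda]$, and exchanging $x$ and $y$ leaves $\Lambda$ unchanged. Moreover, $\det(\partial x/\partial y)$ is a constant multiple of $e^\ell$ for some $\ell\in\Lambda$.*

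*Proof.* Since $x_i\in A$, we have $\mathbb R[x;\Lambda]\subset A$. Expand $y_j=\sum P_a(x)e^a$. The $y$-exponents of $P_a(x)e^a$ lie in $a+\Lambda$. By uniqueness, the terms with $a\notin\Lambda$ sum to zero. Thus $y_j\in\mathbb R[x;\Lambda]$, and the two rings agree.

It follows that $\Lambda$ contains the $x$-exponents of each $y_j$ and of each of its own elements. So it contains the space defined with $x$ and $y$ exchanged, and symmetry gives equality. The last claim follows from Lemma A.1(b). ∎

Call a hyperplane $x_i=c$ *exceptional* if some $y_j$ equals a constant $b$ on it.

**Lemma A.4.** *There are finitely many exceptional hyperplanes, and each satisfies*
$$y_j-b=\kappa e^a(x_i-c),\qquad a\in\Lambda,\ \kappa\in\mathbb R\setminus\{0\}.\tag{5}$$
*Let $\Omega$ be a component of their complement that has positive probability. Then $\Omega$ is a product of open intervals in both coordinate systems. Conditionally on $\Omega$, both $X$ and $Y$ have independent components, with positive analytic densities on these intervals.*

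*Proof.* The complex hypersurface $x_i=c$ is contained in $y_j=b$. Both are closed, smooth and connected, so they coincide. Both defining functions vanish to first order, so $y_j-b=(x_i-c)e^g$ with $g$ entire. By (B), $g$ differs by a constant from an $x$-exponent of $y_j-b$. This proves (5).

Since $F$ does not split, $a\ne0$. The normal form of $y_j$ then determines $b$ and $c$, which gives finiteness. By (5), exchanging $x$ and $y$ gives the same exceptional hypersurfaces. Thus $\Omega$ is a box in both systems, and conditioning on it preserves both independence properties.

By symmetry, it remains to treat the density of $x_1$. Fix $c$ in its interval. Each of the other $2d-1$ coordinates is analytic and nonconstant on the hyperplane $x_1=c$. Its gradient along that hyperplane is therefore nonzero almost everywhere, and it pulls null sets back to null sets.

*Positivity.* Let $\chi_u$ be the indicator of the set where the density of $u$ is positive. Then $\prod_i\chi_{x_i}(x_i)=\prod_j\chi_{y_j}(y_j)$ almost everywhere. Choose a point of the hyperplane at which each other coordinate is a Lebesgue point of its indicator, and at which $\chi_{x_2}=\dots=\chi_{x_d}=1$. On shrinking cubes around this point, each of these $2d-1$ factors equals its central value outside a vanishing fraction of the cube. Hence $\{\chi_{x_1}=1\}$ has Lebesgue density $0$ or $1$ at $c$.

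This holds for every $c$ in the interval. The primitive of $\chi_{x_1}$ is therefore differentiable there, with derivative in $\{0,1\}$. By Darboux's theorem the derivative is constant, and it must be $1$.

We may thus write the conditional densities as $e^{\phi_i}$ and $e^{\psi_j}$. Almost everywhere on $\Omega$,
$$\sum_j\psi_j(y_j)-\sum_i\phi_i(x_i)=\ell+\text{const}.\tag{6}$$

*Local boundedness.* Choose $z\in\Omega$ with $x_1=c$ at which every other coordinate has nonzero gradient along the hyperplane. Consider the slices $x_1=t$ of a small cube around $z$. Each other coordinate pushes Lebesgue measure on a slice to a measure with bounded density, supported in a fixed compact subset of its interval, uniformly in $t$. So for some $M$, all other terms of (6) are bounded by $M$ on at least half of every slice. Hence $\phi_1$ is essentially bounded near $c$. The same holds for every $\phi_i$ and $\psi_j$.

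*Analyticity.* By (H) and (6), a covector in the analytic wave front set of $\phi_1(x_1)$ over $z$ is parallel both to $dx_1$ and to the differential of another coordinate. By the choice of $z$, there is no such covector. So $\phi_1$ has an analytic version near $c$. ∎

We work with these conditional laws from now on. Let $\mathcal R$ be the ring generated by $A$ and all $\psi_j^{(m)}(y_j)$ with $m\ge1$. It consists of analytic functions on $\Omega$, so it is an integral domain. Differentiating (6) shows that it is also generated by $A$ and all $\phi_i^{(m)}(x_i)$ with $m\ge1$. The whole setting is therefore symmetric in $x$ and $y$.

**Lemma A.5.** *The functions $\phi_i^{(m)}(x_i)$ and $\psi_j^{(m)}(y_j)$, $m\ge1$, span a finite-dimensional space over $K$.*

*Proof.* Write the left side of (6) as $\sum_{k=1}^{2d}\rho_k(u_k)$, and fix $k$. For each $l\ne k$, choose $D_l$ among the $\partial_{x_i},\partial_{y_j}$ with $D_lu_l=0$ and $D_lu_k\ne0$. This is possible because $u_k$ is not a function of $u_l$.

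Apply the product of the $D_l$ to (6). The coefficient of $\rho_r^{(2d-1)}(u_r)$ is $\prod_{l\ne k}D_lu_r$, which is nonzero exactly when $r=k$. So the $K$-span of $1$ and the derivatives of orders $1,\dots,2d-2$ contains those of order $2d-1$. This span is then stable under differentiation, and contains the derivatives of all orders. ∎

A *weight* on a closed space $V$ is a $\mathbb Q$-linear map $\lambda:V\to\mathbb Q$ that vanishes on $V^-$. It grades $\mathbb R[y;V]$ by giving $P(y)e^a$ degree $\lambda(a)$. The weight *extends over* a family of functions on $\Omega$ if this grading extends to the ring obtained by adjoining them, with each of them in degree zero.

**Lemma A.6.** *A weight on $\Lambda$ that extends over all $\psi_j^{(m)}(y_j)$, $m\ge1$, is zero.*

*Proof.* Such a weight $\lambda$ grades $\mathcal R$. The elements of $\Lambda$ and their $y$-derivatives lie in $\mathbb R[y;\Lambda^-]$, so they have degree zero. Hence $\nabla=\nabla_y$ preserves degrees. For real $t$, let $\sigma_t$ be the automorphism of $\mathcal R$ that multiplies degree $w$ by $e^{tw}$. It commutes with $\nabla$.

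Define $G_t=(\sigma_tx_1,\dots,\sigma_tx_d)$ as a function of $y$. Its Jacobian determinant is a nonzero constant multiple of $e^\ell$. To see that $G_t$ is bijective, consider the $\mathbb R$-algebra homomorphisms $\omega:A\to\mathbb R$ satisfying
$$\omega(e^a)=\exp\big(\omega(a)+t\lambda(a)\big)\qquad(a\in\Lambda).$$
Each value of $\omega(y)\in\mathbb R^d$ determines exactly one such $\omega$, by recursion along a basis of $\Lambda$ adapted to $y$-height. By Lemma A.3, the same is true of $\omega(x)$, using $x$-height. The homomorphism with $\omega(y)=y_0$ is $f\mapsto(\sigma_tf)(y_0)$, and it has $\omega(x)=G_t(y_0)$. So $G_t$ is a diffeomorphism of $\mathbb R^d$. Applying $\sigma_t$ to (5) preserves the signs there, so $G_t$ maps the $y$-box onto the $x$-box.

Differentiating (6) gives
$$\nabla\Big(\sum_j\psi_j(y_j)-\ell\Big)=\sum_k\phi_k'(x_k)\nabla x_k,\tag{7}$$
whose left side has degree zero. The *width* of a nonzero element or vector over $\mathcal R$ is its largest degree minus its smallest. Widths add when an element multiplies a vector, since $\mathcal R$ is a domain.

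*Case 1: some $\nabla x_i$ has positive width.* We have $\nabla[\phi_i^{(m)}(x_i)]=\phi_i^{(m+1)}(x_i)\nabla x_i$, and $\nabla$ does not increase width. So the widths of successive nonzero derivatives decrease by at least a fixed positive amount. Hence $\phi_i$ is a polynomial.

Let $p_t$ be the density of $G_t(Y)$, so that $\log p_t\circ G_t=\sum_j\psi_j-\ell+\text{const}$. Comparing its gradient with the image of (7) under $\sigma_t$ gives
$$(\partial_i\log p_t)\circ G_t=\sigma_t\big(\phi_i'(x_i)\big)=\phi_i'(\sigma_tx_i).$$
Thus $p_t$ factors on the $x$-box, and $(\sigma_tx_i)(Y)$ has density $e^{\phi_i}$ for every $t$.

However, $\sigma_tx_i=\sum_we^{tw}x_{i,w}$, where some homogeneous component $x_{i,w}$ with $w\neq0$ is nonzero. Nonzero components are analytic, so they are almost surely nonzero at $Y$. Hence $|(\sigma_tx_i)(Y)|\to\infty$ almost surely as $t\to+\infty$ or as $t\to-\infty$. This contradicts the constancy of its law.

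*Case 2: every $\nabla x_k$ is homogeneous, of degree $w_k$.* Then $x_k-c_k$ is homogeneous of degree $w_k$ for some constant $c_k$. The gradients $\nabla x_k$ are linearly independent, so (7) shows that $\phi_k'(x_k)$ is homogeneous of degree $-w_k$.

Suppose that $w_i\ne0$. Put $c=c_i$, $\theta=(x_i-c)\partial_{x_i}$ and $h=\theta\phi_i$. Then $h$ has degree zero. If a function $q(x_i)$ has degree zero, with $q'(x_i)\in\mathcal R$, then $\nabla q=q'\nabla x_i$ shows that $\theta q$ has degree zero too. So all $\theta^mh$ have degree zero. By Lemma A.5, there is a least $N$ with
$$\theta^Nh=\sum_{m<N}r_m\,\theta^mh,\qquad r_m\in K.\tag{8}$$
By minimality, each $r_m$ is fixed by $\sigma_t$ and killed by $\partial_{x_k}$ for $k\ne i$.

*The $r_m$ are constants.* First, $\Lambda$ contains no nonzero function of $x_i$ alone. One of least $x$-height would be a nonconstant polynomial in $x_i-c$, by Lemmas A.1(a) and A.3, and so could not have degree zero.

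Write $r_m=\alpha/\beta$ with $\alpha,\beta\in A$. Freezing the other variables also gives $r_m=\alpha_1/\beta_1$, where $\alpha_1,\beta_1\in E$ depend on $x_i$ alone. Distinct $x$-exponents of $\alpha_1,\beta_1$ are distinct modulo $\Lambda$. In $\alpha\beta_1=\alpha_1\beta$, collect the terms in the coset of one exponent of $\beta_1$. This shows that $r_m$ is a rational function of $x_i$. It is invariant under scaling $x_i-c$ by $e^{tw_i}$, so it is constant.

*The function $h$ is meromorphic at $c$.* If $c'$ is a finite endpoint of the interval of $x_i$, then $x_i-c'$ is homogeneous by (5), which forces $c'=c$. The interval is therefore $\mathbb R$, where $h$ is analytic, or a half-line ending at $c$.

In the second case, take $y_j$ from (5). Choose a point with $x_i=c$ and all other $x_k$ inside their intervals. It lies on no other exceptional hyperplane, so all $y_k$ with $k\ne j$ are inside their intervals too. By (6), $\phi_i(x_i)-\psi_j(y_j)$ extends analytically across this point. Apply $\partial_{y_k}$, where $k\ne j$ and $\partial_{y_k}x_i\not\equiv0$. Then $\phi_i'(x_i)\,\partial_{y_k}x_i$ extends analytically. Restricting to a generic nearby line in the $x_i$ direction proves the claim.

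Since (8) has constant coefficients and $\theta(x_i-c)^n=n(x_i-c)^n$, the Laurent series of $h$ at $c$ has finitely many terms. Since $h$ has degree zero and $w_i\neq0$, it is a constant $\gamma$. The density $e^{\phi_i}$ is then proportional to $|x_i-c|^\gamma$ on a whole half-line ending at $c$. This is not integrable, a contradiction.

Hence every $x_k$ has degree zero. So $\lambda$ vanishes on the $y$-exponents of the $x_k$. These and $\Lambda^-$ span $\Lambda$, and therefore $\lambda=0$. ∎

Let $S$ consist of the elements of $E^\circ$ of the form $\sum_ja_j(y_j)$. By freezing variables, the summands can be taken in $E^\circ$, and they are then unique. By Lemma A.1(a), each $y$-exponent of an element of $S$ depends on a single $y_j$. In particular, $S$ is closed.

**Lemma A.7.** *If $V$ is closed and finite-dimensional and $V\not\subset S$, then some nonzero weight on $V$ extends over all analytic functions on $\Omega$ that depend on a single $y_j$.*

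*Proof.* Let $V_k$ consist of the elements of $V$ of $y$-height at most $k$. Take the least $k$ with $V=V_k+(V\cap S)$. Then $k\ge0$, and
$$V^-+(V\cap S)\subset V_{k-1}+(V\cap S)\ne V.$$
So some nonzero weight vanishes on $V\cap S$. Extend it by zero on $S$. The graded ring $B_0=\mathbb R[y;V+S]$ contains, in degree zero, every element of $E$ that depends on a single $y_j$.

Obtain $B_j$ from $B_{j-1}$ by adjoining the analytic functions of $y_j$. To extend the grading, we must show that every relation $\sum_rq_r(y_j)b_r=0$ with $b_r\in B_{j-1}$ holds in each degree separately. Let $L$ be the fraction field of the exponential polynomials in $y_j$. Express the $q_r$ through a maximal $L$-independent subfamily and clear denominators. This uses only multipliers of degree zero, so we may assume that the $q_r$ are independent over $L$. Freezing the other variables at arbitrary values turns each $b_r$ into an element of $L$. Hence every $b_r$ is zero. ∎

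The rest of the proof has three steps. Step I shows that all exponents are sums of univariate functions. Step II matches their summands across the two coordinate systems. Step III shows that these summands are affine.

**Step I.** Lemmas A.6 and A.7 give $\Lambda\subset S$.

**Step II.** Let $\mathcal K$ be the fraction field of $\mathcal R$. Let $U_j\subset\mathcal K$ be the subfield of functions of $y_j$ alone. By freezing variables, each of its elements is a quotient of analytic functions of $y_j$. Let $U$ be the field generated by $U_1,\dots,U_d$, which is stable under every $\partial_{y_j}$. Define the $\mathbb Q$-spaces
$$\Gamma_j=\{a\in E^\circ:\ a\text{ depends on }y_j\text{ alone, and }e^a\text{ is algebraic over }U_j\},\qquad\Gamma^y=\sum_j\Gamma_j.$$
Define $\Gamma^x$ in the same way from the $x_i$, using the same field $\mathcal K$. We claim that
$$\Lambda\subset\Gamma^y=\Gamma^x.\tag{9}$$

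By Step I, $\Lambda^-$ is spanned by elements of $\Lambda$ that depend on a single $y_j$. Their exponentials lie in $A$, so $\Lambda^-\subset\Gamma^y$. If $\Lambda\not\subset\Gamma^y$, there is therefore a nonzero weight $\lambda$ that vanishes on $\Lambda\cap\Gamma^y$.

For $a\in\Lambda$, Step I gives $\partial_{y_j}a\in U_j$. It follows that exponentials $e^a$, $a\in\Lambda$, are linearly independent over $U$ whenever they are pairwise nonproportional over $U$. Indeed, dividing a shortest relation by one term and differentiating shows that the ratios of its terms are constant.

If $a=\sum a_j(y_j)\in\Lambda$ and $e^a\in U$, freezing variables at generic values gives $e^{a_j}\in U_j$ for every $j$. Then $a\in\Gamma^y$, and $\lambda(a)=0$. So exponentials of different degrees are nonproportional over $U$, and the $U$-spans of the different degrees form a direct sum. As $U$ contains every $y_j$ and $\psi_j^{(m)}(y_j)$, $m\geq1$, this contradicts Lemma A.6. Thus $\Lambda\subset\Gamma^y$.

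Consequently, $\mathcal K$ lies in the field generated by the univariate fields $U_j(e^b:b\in\Gamma_j)$. Let $a\in\Gamma^x$, so that $e^a$ is algebraic over $\mathcal K$. If $a\notin S$, apply Lemma A.7 to the smallest closed space $V$ containing $a$. Since $V=\mathbb Qa+V^-$, the resulting weight has $\lambda(a)\ne0$. The powers of $e^a$ then have distinct degrees, so $e^a$ is transcendental over the ring generated by the univariate analytic functions. This is a contradiction.

Hence $a=\sum a_j(y_j)$. In an algebraic equation for $e^a$, freeze all variables except $y_j$ at generic values. This shows that $e^{a_j}$ is algebraic over $U_j(e^b:b\in\Gamma_j)$, and hence over $U_j$. So $\Gamma^x\subset\Gamma^y$, and symmetry proves (9). Write $\Gamma$ for the common space.

**Step III.** We claim that every element of $S$ that depends on $x_i$ alone is affine in $x_i$. Suppose that a nonzero such element exists. Since $\Lambda\subset S$, Lemma A.3 gives $S\subset\mathbb R[y;S]=\mathbb R[x;S]$. Its $x$-exponents are therefore again elements of $S$ that depend on $x_i$ alone. Taking a nonzero one of least $x$-height among all such elements, we obtain a nonconstant polynomial $P$ with
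$$P(x_i)=\sum_ja_j(y_j).$$
At least two summands $a_j,a_k$ are nonconstant, because $F$ does not split.

If $P'$ had a complex root $c$, then $a_j'(y_j)=a_k'(y_k)=0$ on the connected complex hypersurface $x_i=c$. Both $y_j$ and $y_k$ would be constant there, which is impossible in codimension one. So $P$ is affine, and $\partial_{y_j}\partial_{y_k}x_i=0$. For any $q(x_i)\in S$,
$$0=\partial_{y_j}\partial_{y_k}q(x_i)=q''(x_i)\,\partial_{y_j}x_i\,\partial_{y_k}x_i.$$
Hence $q''=0$, which proves the claim.

By the claim, $\Gamma=\Gamma^x$ is spanned by affine functions of single coordinates $x_i$. By symmetry, it is also spanned by affine functions of single coordinates $y_j$. The real span of $\Gamma$ and the constants is therefore both the space of affine functions of some $x_I$ and that of some $y_J$. Since $F$ does not split, either $|I|=|J|=d$ or $\Gamma=0$.

In the first case $F$ is affine. In the second, (9) gives $\Lambda=0$, so $F\in\mathcal P_d$, and $F$ is affine by case (ii). ∎

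### A.5 The Proofs of Theorem 3.3 and Corollary 4.1

**Theorem 3.3.** The map $\hat f\circ\hat g$ fixes the image of $\hat f$. Equality of the laws therefore gives $\hat f\circ\hat g\circ f=f$ on the support of $s$. By analyticity, or by Zariski density in the polynomial case, this holds everywhere. Symmetrically, $f\circ g\circ\hat f=\hat f$.

It follows that $F=\hat g\circ f$ and $g\circ\hat f$ are mutually inverse. The latent dimensions agree, and $F$ belongs to $\mathcal G_d$, or to $\mathcal P_d$ in the polynomial case. Since $F(s)$ has the law of $\hat s$, Theorem 3.2 gives $F(s)=\mathbf Ps+\mathbf c$ with $\mathbf P$ invertible.

By (DS), each non-Gaussian source occurs in just one component of $F(s)$. Suppose that a Gaussian source occurs in two. It is then their only common source, so their joint characteristic function equals the product of the marginal ones times $e^{\gamma tt'}$, with $\gamma\ne0$. Near the origin, this contradicts independence. Each column of $\mathbf P$ thus has one nonzero entry, and $\mathbf P$ is a scaled permutation. ∎

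**Corollary 4.1.** Recursive substitution in (2), together with $n_i=(z_i-m_i)e^{-r_i}$, shows that $n\mapsto z$ belongs to $\mathcal G_d$. In the polynomial additive case it belongs to $\mathcal P_d$, as observed by Liu et al. (2024, Lemma A.2). Theorem 3.3 gives $\hat n_i=\alpha_in_{\pi(i)}+c_i$ as functions of $z$, for a permutation $\pi$.

Since $\hat n_i$ depends on $z_i$, either $\pi(i)=i$ or $i$ is a parent of $\pi(i)$ in the first graph. A nontrivial cycle of $\pi$ would give a directed cycle, so $\pi$ is the identity. The parents of $z_i$ are exactly the other variables on which $n_i$ depends, so the graphs coincide. ∎

### A.6 The Proof of Proposition 3.1

For $k\ge1$, the flows of the vector fields $x_1^k\partial_d$ and $x_1^{k-1}x_d\partial_d$ are coupling layers in $\mathcal G_d$. The divergence-free homogeneous fields of degree $k$ form an irreducible representation of $\mathrm{GL}_d(\mathbb R)$, so the linear conjugates of the first field span them. The divergences of the conjugates of the second are the $(k-1)$-th powers of nonzero linear forms, which span the homogeneous polynomials of that degree. Including translations, every polynomial vector field is thus a finite sum of fields whose flows lie in $\mathcal G_d$.

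Given a diffeomorphism $f$, compose it with an affine map so that $f(0)=0$ and $Df(0)=I$. The maps $f_t(x)=f(tx)/t$ form a smooth isotopy from the identity to $f$, generated by a smooth time-dependent vector field. Fix a compact set. On a compact neighborhood of its trajectories, approximate this field uniformly by polynomial fields that are piecewise constant in time. By Grönwall's inequality, the resulting time-one maps approximate $f$ on the compact set. By the Lie–Trotter formula, each of them is in turn a uniform limit there of elements of $\mathcal G_d$. ∎
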